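# A Short Convergence Proof for Distributed Newton Optimization with ADMM-Based Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the linear convergence of GIANT-ADMM and Jacobi-ADMM, two distributed second-order methods due to Carnevale, Bastianello, Notarstefano, and Carli. The setting is theirs: a connected undirected graph, smooth strongly convex costs, and sufficiently small stepsizes. The proof adds two scalar inequalities, one for the ADMM residual and one for a Lipschitz potential, and needs no singular perturbation theory. It gives an explicit rate and stepsize bounds that do not depend on the initial condition. A separate example shows that the two stepsize bounds cannot both be independent of the ADMM parameters.

**Keywords:** distributed optimization, Newton method, ADMM, linear convergence

## 1 Introduction

Many cooperative tasks require a network of agents to minimize a sum of private costs by exchanging messages with their neighbors. A common design lets each agent descend along an estimate of the global gradient, supplied by a dynamic consensus protocol. In [3], this protocol is the relaxed ADMM of [1, 2]. Carnevale, Bastianello, Notarstefano, and Carli [4] precondition the resulting direction with the local Hessian, as in GIANT [13], or with its diagonal. Their main theorem is that both methods converge linearly for smooth strongly convex costs and small stepsizes.

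The proof in [4], the only one we know for these methods, uses singular perturbations. It splits the ADMM state by means of spectral results from [2, 3], computes an equilibrium map, and studies a boundary layer system and a reduced system. It then invokes a converse Lyapunov theorem and adapts a timescale separation theorem to a compact level set. General results on timescale separation are developed in [5, 6], and [8] analyzes an ADMM-based observer through the distance to a moving equilibrium set and a small-gain argument. For methods based on a mixing matrix instead of ADMM, a standard route is a system of three coupled error inequalities [7, 12, 14]. The closest such work is the analysis of Network-GIANT by Das, Schenato, and Dey [7], which bounds the spectral radius of a $3\times3$ comparison matrix.

In this paper we measure the state of ADMM by its fixed-point residual. The residual bounds the tracking error and contracts in the Euclidean norm, up to a multiple of the length of the optimization step. We pair it with a Lipschitz potential that an ideal optimization step decreases by at least the length of that step. A weighted sum of the two decays geometrically. No spectral decomposition, equilibrium map, converse theorem, localization, or comparison matrix is needed, and the proof quotes only textbook inequalities for smooth strongly convex functions.

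Several ingredients are known. The view of relaxed ADMM as an averaged iteration is standard, see [2]. The square root of the optimality gap is a classical tool for bounding path lengths, going back to Łojasiewicz, see [9, Sec. 2.2]. Its Lipschitz continuity and its contraction under a preconditioned step appear in [7, Lemma 2]. We reprove what we use. Our contribution is the residual-based treatment of the tracker and the resulting direct proof.

Sections 2 and 3 recall the problem and the algorithms and state the theorem. Section 4 contains the whole proof. Section 5, which the proof does not use, explains why some constants must depend on the tuning parameters.

**Notation.** Norms are Euclidean for vectors and spectral for matrices, and $\mathrm{col}$ stacks vectors. We set $\mathbf 1:=1_N\otimes I_n$, where $1_N$ is the all-ones vector, and let $J:=\mathbf 1\mathbf 1^\top/N$ be the orthogonal projector onto the consensus subspace. For $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^{Nn}$, we write $\bar x:=\frac1N\sum_i x_i$ and $x_\perp:=x-Jx$.

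## 2 Problem Setup

A group of $N$ agents seeks the solution of

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is known to agent $i$ only. Messages travel on a graph $\mathcal G=(\{1,\dots,N\},\mathcal E)$, in which agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The hypotheses are those of [4].

**Assumption 1 (Graph).** *$\mathcal G$ is connected, and $(i,j)\in\mathcal E$ if and only if $(j,i)\in\mathcal E$.*

**Assumption 2 (Cost functions).** *Every $f_i$ is a $c$-strongly convex $\mathcal C^3$ function with $L$-Lipschitz gradient.*

Let $x^\star$ be the unique solution of (1) and let $\kappa:=L/c\ge1$. We use two textbook facts [11, Secs. 1.2 and 2.1]. First, since $f$ is $Nc$-strongly convex with $NL$-Lipschitz gradient, for all $x\in\mathbb R^n$,

$$N^2c^2\|x-x^\star\|^2\le 2Nc\big(f(x)-f(x^\star)\big)\le\|\nabla f(x)\|^2\le 2NL\big(f(x)-f(x^\star)\big).\tag{2}$$

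Second, any function $\Phi$ with $L$-Lipschitz gradient satisfies the Descent Lemma:

$$\Phi(x+h)\le\Phi(x)+\nabla\Phi(x)^\top h+\tfrac L2\|h\|^2.\tag{3}$$

## 3 GIANT-ADMM and Jacobi-ADMM

The methods have two ADMM parameters, $\rho>0$ and $\alpha\in(0,1)$, and two stepsizes $\gamma,\delta>0$. Agent $i$ stores an estimate $x_i^t\in\mathbb R^n$ and a vector $z_{ij}^t\in\mathbb R^{2n}$ for each $j\in\mathcal N_i$. From arbitrary initial values, it iterates

$$\begin{bmatrix}y_i^t\\ s_i^t\end{bmatrix}=\frac1{1+\rho d_i}\Bigg(\begin{bmatrix}x_i^t\\ \nabla f_i(x_i^t)\end{bmatrix}+\sum_{j\in\mathcal N_i}z_{ij}^t\Bigg),\tag{4a}$$

$$x_i^{t+1}=x_i^t+\gamma(y_i^t-x_i^t)-\gamma\delta\,\mathcal H_i(x_i^t)^{-1}s_i^t,\tag{4b}$$

$$z_{ij}^{t+1}=(1-\alpha)z_{ij}^t+\alpha\Bigg(-z_{ji}^t+2\rho\begin{bmatrix}y_j^t\\ s_j^t\end{bmatrix}\Bigg).\tag{4c}$$

GIANT-ADMM [4, Algorithm 1] takes $\mathcal H_i=\nabla^2f_i$, and Jacobi-ADMM [4, Algorithm 2] takes the diagonal part of $\nabla^2f_i$. The variables $y_i^t$ and $s_i^t$ track the network averages of the estimates and of the gradients.

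**Theorem 1.** *Under Assumptions 1 and 2, the following holds for both methods, with $\bar\delta:=1/(22\kappa^3)$. For every $\rho>0$ and $\alpha\in(0,1)$, there exists $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, all $\delta\in(0,\bar\delta)$, and all initial conditions,*

$$\|x_i^t-x^\star\|\le c_1\exp(-c_2t),\qquad c_2:=\frac{\gamma\delta}{16\kappa},$$

*for every agent $i$ and every $t\ge0$. The constant $c_1>0$ depends on the costs and the initial condition, but not on $\rho,\alpha,\gamma,\delta$.*

This is [4, Theorem 1] with the dependence of the constants made explicit. In addition, $\bar\gamma$ and $\bar\delta$ no longer depend on the initial condition, so the result is global rather than semi-global.

The wording in [4] introduces all four constants before the parameters $\rho,\alpha,\gamma,\delta$. Theorem 1 gives this uniformity for $\bar\delta$ and $c_1$. For $\bar\gamma$ and $c_2$ that order cannot be taken literally: Section 5 shows that the statement would then be false.

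## 4 Convergence Analysis of GIANT-ADMM and Jacobi-ADMM

Section 4.1 stacks the iteration. Sections 4.2 and 4.3 treat the ADMM residual and the ideal optimization step, and Section 4.4 adds the resulting inequalities. Assumptions 1 and 2 are in force throughout.

### 4.1 Aggregate Form

Let $v_i^t:=\mathrm{col}(x_i^t,\nabla f_i(x_i^t))$ and $w_i^t:=\mathrm{col}(y_i^t,s_i^t)$. From now on, $x,y,s,v,w,z$ without agent indices denote stacked vectors, and $G(x):=\mathrm{col}(\nabla f_i(x_i))_i$, an $L$-Lipschitz map. Define the matrices $A$, $P$, $M$ by

$$(Aw)_{ij}:=w_i,\qquad (Pz)_{ij}:=z_{ji},\qquad M:=(I+\rho A^\top A)^{-1},$$

where $(i,j)\in\mathcal E$. Then $P$ is symmetric and orthogonal, $(A^\top z)_i=\sum_{j\in\mathcal N_i}z_{ij}$, and $(A^\top Aw)_i=d_iw_i$. Hence (4) becomes

$$w^t=M(v^t+A^\top z^t),\tag{5a}$$

$$x^{t+1}=x^t+\gamma(y^t-x^t-\delta K^ts^t),\tag{5b}$$

$$z^{t+1}=z^t+\alpha r^t,\qquad r^t:=2\rho PAw^t-(I+P)z^t,\tag{5c}$$

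where $K^t$ is block diagonal with blocks $\mathcal H_i(x_i^t)^{-1}$. The eigenvalues of $\nabla^2f_i$ lie in $[c,L]$, and therefore so do its diagonal entries. In both methods, $K^t$ is thus symmetric and

$$\tfrac1L I\preceq K^t\preceq\tfrac1c I.\tag{6}$$

We use no other property of $K^t$.

### 4.2 ADMM Residual

**Lemma 1.** *Fix $\rho>0$ and $\alpha\in(0,1)$, and let $U^t:=\|r^t\|/(2+2L)$. There exist $\beta\ge1$ and $\sigma\in(0,1)$, independent of $\gamma$, $\delta$, and the initial condition, such that for all $t\ge0$,*

$$\|y^t-Jx^t\|+\tfrac1c\|s^t-JG(x^t)\|\le\beta U^t,\tag{7a}$$

$$U^{t+1}\le\sigma U^t+\|x^{t+1}-x^t\|.\tag{7b}$$

*Moreover, $U^0\le\|v^0\|+\|z^0\|$.*

*Proof.* Omitting $t$, we have $r_{ij}=2\rho w_j-z_{ij}-z_{ji}$. Together with (4a), this gives

$$r_{ij}-r_{ji}=2\rho(w_j-w_i),\qquad \sum_{(i,j)\in\mathcal E}r_{ij}=2\sum_{i=1}^N(v_i-w_i).$$

Summing the first identity along a path gives $\|w_i-w_k\|\le N\|r\|/\rho$ for any two agents. By the second, the averages of the $w_k$ and of the $v_k$ differ by at most $N\|r\|$. Hence $\|w_i-\frac1N\sum_kv_k\|\le N(1+1/\rho)\|r\|$ for every $i$, which implies (7a) for a suitable $\beta$.

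Next, set $R:=P(2\rho AMA^\top-I)$, $T:=(1-\alpha)I+\alpha R$, and $B:=2\rho PAM$. By (5a) and (5c),

$$r^t=(R-I)z^t+Bv^t,\qquad\text{hence}\qquad r^{t+1}=Tr^t+B(v^{t+1}-v^t).\tag{8}$$

Here $\|B\|=\max_i 2\rho\sqrt{d_i}/(1+\rho d_i)\le2$. For any vector $p$, put $m:=MA^\top p$, so that $A^\top p-\rho A^\top Am=m$. Then

$$\|Rp\|^2=\|2\rho Am-p\|^2=\|p\|^2-4\rho\|m\|^2.$$

Thus $\|R\|\le1$, and the bound on $U^0$ follows from (8). Expanding the square of the convex combination $Tp$ gives

$$\|Tp\|^2=\|p\|^2-4\alpha\rho\|m\|^2-\alpha(1-\alpha)\|p-Rp\|^2.$$

So $\|Tp\|<\|p\|$ unless $A^\top p=0$ and $p=Rp=-Pp$. In that case $(PA)^\top p=0$ and $(I+P)p=0$, so $p$ is orthogonal to

$$\mathcal S:=\operatorname{im}(PA)+\operatorname{im}(I+P).$$

Therefore $\|Tp\|<\|p\|$ for every nonzero $p\in\mathcal S$. By compactness of the unit sphere, there exists $\sigma\in(0,1)$ with $\|Tp\|\le\sigma\|p\|$ on $\mathcal S$. Finally, $r^t\in\mathcal S$ by its definition (5c), and $\|v^{t+1}-v^t\|\le(1+L)\|x^{t+1}-x^t\|$. Taking norms in (8) gives (7b). □

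### 4.3 Ideal Step

For $x\in\mathbb R^{Nn}$, define

$$\phi(x):=\sqrt{\tfrac2L\big(f(\bar x)-f(x^\star)\big)},\qquad W(x):=4\kappa^2\phi(x)+\|x_\perp\|,\qquad D(x):=\delta\kappa\,\phi(x)+\|x_\perp\|.$$

The next lemma concerns the step that the agents would take if they knew $\bar x$ and $\nabla f(\bar x)$.

**Lemma 2.** *The function $W$ is $5\kappa^2$-Lipschitz and satisfies $W(x)\ge\|x-\mathbf 1x^\star\|$. If $\gamma\in(0,1]$, $\delta\in(0,1/\kappa]$, and $K$ is a symmetric matrix satisfying (6), then the direction $u:=-x_\perp-\delta KJG(Jx)$ satisfies*

$$\|u\|\le D(x),\qquad W(x+\gamma u)\le W(x)-\gamma D(x).\tag{9}$$

*Proof.* The function $\Phi(x):=f(\bar x)-f(x^\star)=\frac L2\phi(x)^2$ has the $L$-Lipschitz gradient $g:=JG(Jx)=\frac1N\mathbf 1\nabla f(\bar x)$. Evaluating (2) at $\bar x$ and dividing by $N$ gives

$$c^2\|Jx-\mathbf 1x^\star\|^2\le2c\,\Phi(x)\le\|g\|^2\le L^2\phi(x)^2.\tag{10}$$

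So both $\|Jx-\mathbf 1x^\star\|$ and $\|Kg\|$ are at most $\kappa\phi(x)$. This proves the lower bound on $W$ and the bound on $\|u\|$. By (3) and (10), $\Phi(x+h)\le\frac L2(\phi(x)+\|h\|)^2$ for all $x$ and $h$. Hence $\phi$ is $1$-Lipschitz and $W$ is $5\kappa^2$-Lipschitz.

Adding a multiple of $x_\perp$ does not change $\Phi$. Using (3), $K^2\preceq K/c$, $\gamma\delta\kappa\le1$, and (10), we obtain

$$\begin{aligned}\Phi(x+\gamma u)=\Phi(x-\gamma\delta Kg)&\le\Phi(x)-\gamma\delta\Big(1-\frac{\gamma\delta\kappa}2\Big)g^\top Kg\\&\le\Phi(x)-\frac{\gamma\delta}{2L}\|g\|^2\le\Big(1-\frac{\gamma\delta}\kappa\Big)\Phi(x).\end{aligned}$$

Taking square roots and using $\sqrt{1-a}\le1-a/2$ gives

$$4\kappa^2\phi(x+\gamma u)\le4\kappa^2\phi(x)-2\gamma\delta\kappa\,\phi(x).$$

On the other hand,

$$\|(x+\gamma u)_\perp\|=\|(1-\gamma)x_\perp-\gamma\delta(Kg)_\perp\|\le(1-\gamma)\|x_\perp\|+\gamma\delta\kappa\,\phi(x).$$

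Adding the last two inequalities proves (9). □

### 4.4 Proof of Theorem 1

Take $\beta,\sigma$ from Lemma 1, set $\bar\gamma:=(1-\sigma)/(12\kappa^2\beta)$, and let $\gamma\in(0,\bar\gamma)$ and $\delta\in(0,\bar\delta)$. Then $\gamma\le1$ and $\delta\le1/\kappa$, so Lemma 2 applies with $x=x^t$ and $K=K^t$. Denote the corresponding quantities by $u^t$, $W^t$, $D^t$.

By (5b), $x^{t+1}=x^t+\gamma u^t+\gamma e^t$, where

$$e^t:=(y^t-Jx^t)-\delta K^t\big(s^t-JG(x^t)\big)-\delta K^tJ\big(G(x^t)-G(Jx^t)\big).$$

By (6), (7a), and the Lipschitz continuity of $G$, we have $\|e^t\|\le\beta U^t+\delta\kappa D^t$. Lemma 2 and (7b) give

$$\begin{aligned}W^{t+1}&\le W^t-\gamma D^t+5\kappa^2\gamma\|e^t\|,\\ U^{t+1}&\le\sigma U^t+\gamma D^t+\gamma\|e^t\|.\end{aligned}$$

Therefore $V^t:=2W^t+U^t$ satisfies

$$\begin{aligned}V^{t+1}&\le V^t-\gamma D^t-(1-\sigma)U^t+11\kappa^2\gamma\,(\beta U^t+\delta\kappa D^t)\\&\overset{(a)}{\le} V^t-\frac\gamma2D^t-\gamma U^t\overset{(b)}{\le}\Big(1-\frac{\gamma\delta}{16\kappa}\Big)V^t.\end{aligned}$$

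Step (a) uses $11\kappa^3\delta\le\frac12$ and $1-\sigma\ge12\kappa^2\beta\gamma$, and step (b) uses $D^t\ge\frac{\delta}{4\kappa}W^t$. We conclude that

$$\|x_i^t-x^\star\|\le W^t\le V^t\le\big(2W(x^0)+\|v^0\|+\|z^0\|\big)\exp(-c_2t).$$

The prefactor involves none of $\rho,\alpha,\gamma,\delta$, and any positive upper bound for it serves as $c_1$. □

## 5 Dependence on the Tuning Parameters

This section justifies the order of the quantifiers in Theorem 1.

The rate $c_2$ cannot be uniform in the stepsizes. A single agent with cost $x^2/2$ generates $x^t=(1-\gamma\delta)^tx^0$, whose decay rate vanishes with $\gamma\delta$. On any network, moreover, $x^t\to x^0$ as $\gamma\to0$ for each fixed $t$, so a bound with $c_1,c_2$ independent of $\gamma$ would force $x^0=\mathbf 1x^\star$.

The stepsize bounds cannot both be uniform in the ADMM parameters, even if they may depend on the initial condition.

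**Proposition 1.** *Let $\mathcal G$ be the path on five nodes, $n=1$, and $\alpha=1/2$. There exist strongly convex quadratic costs and an initial condition with the following property. For all $\bar\gamma,\bar\delta>0$, there are $\gamma\in(0,\bar\gamma)$, $\delta\in(0,\bar\delta)$, and $\rho>0$ for which neither method converges linearly to $x^\star$.*

We use first-order eigenvalue perturbation [10, Ch. II, Th. 5.4]. Let a matrix $E(\rho)$ be differentiable at $0$, and let $1$ be a semisimple eigenvalue of $E(0)$. Let the columns of $X$ and the rows of $Y$ be bases of its right and left eigenspaces, with $YX=I$. Then, for each eigenvalue $\mu$ of $YE'(0)X$, the matrix $E(\rho)$ has an eigenvalue $1+\rho\mu+o(\rho)$.

*Proof.* Take $f_i(x)=\theta^ix^2/2$, with $\theta>1$ to be chosen. Let $Q:=\operatorname{diag}(\theta,\dots,\theta^5)$, let $\Lambda$ be the graph Laplacian, and let $\mathcal Z:=1_5^\perp$. The two methods coincide with a linear iteration whose matrix $E(\rho)$ is smooth at $\rho=0$.

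Define $\mathrm{col}(\xi_i,\eta_i):=\frac12\sum_{j\in\mathcal N_i}(z_{ij}-z_{ji})$. Since $\mathcal G$ is a tree, $x$, $(I+P)z$, and $(\xi,\eta)\in\mathcal Z^2$ are coordinates on the state space. By (4c),

$$(\xi^{t+1},\eta^{t+1})=(\xi^t,\eta^t)-\tfrac\rho2(\Lambda y^t,\Lambda s^t).$$

In these coordinates, $E(0)$ is block triangular with diagonal blocks $(1-\gamma\delta)I$, $0$, and $I$. Its eigenvalue $1$ is therefore semisimple, and its fixed points are parametrized by $(\xi,\eta)$. At a fixed point, $(I+P)z=0$, $y=x+\xi$, $s=Qx+\eta$, and $\xi=\delta Q^{-1}s$. If $Y$ extracts the coordinates $(\xi,\eta)$, it follows that $2YE'(0)X$ is the map

$$(\xi,\eta)\mapsto-\Big(\Lambda\big[(1+\delta^{-1})\xi-Q^{-1}\eta\big],\ \delta^{-1}\Lambda Q\xi\Big).$$

Eliminating $\eta$ shows that $\nu\ne0$ is an eigenvalue of this map whenever

$$\det\Big(\big[\delta\nu^2I+(1+\delta)\nu\Lambda+\Lambda Q^{-1}\Lambda Q\big]\big|_{\mathcal Z}\Big)=0.\tag{11}$$

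Set $\delta=0$ and $\nu=\theta\zeta$ in (11). Since $(Q^{-1}\Lambda Q)_{ij}=\theta^{j-i}\Lambda_{ij}$, the bracket divided by $\theta$ tends to $\Lambda(\zeta I-S)$ as $\theta\to\infty$, where $S$ has ones on the superdiagonal and zeros elsewhere. The determinant of this limit on $\mathcal Z$ is a polynomial of degree four in $\zeta$, because $\Lambda$ is invertible on $\mathcal Z$. It vanishes if the entries of

$$(\zeta I-S)^{-1}1_5=\sum_{k=0}^4\zeta^{-k-1}S^k1_5$$

sum to zero, that is, if $5\zeta^4+4\zeta^3+3\zeta^2+2\zeta+1=0$. The Routh array of this polynomial has first column $5,4,\frac12,-6,1$, so it has a root with positive real part. By continuity of polynomial roots (Hurwitz's theorem), we can fix a large $\theta$ such that (11) has a root with positive real part for $\delta=0$, and then for all small $\delta>0$.

Hence, for every large integer $k$ and $\gamma=\delta=1/k$, there exists $\rho_k>0$ such that $E(\rho_k)$ has an eigenvalue of modulus greater than one. For each such $k$, the initial states with bounded trajectory form a proper subspace. Choose an initial state outside this countable union of proper subspaces. If $x^t$ converged linearly for one of these $k$, then (7b) would give $\sum_t\|r^t\|<\infty$. By (5c), the whole trajectory $(x^t,z^t)$ would be bounded, a contradiction. □

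## 6 Conclusions

For connected undirected graphs, smooth strongly convex costs, and small stepsizes, the global linear convergence of GIANT-ADMM and Jacobi-ADMM follows from the decrease of the single quantity $2W^t+U^t$. The Hessians enter only through (6), so $\mathcal C^2$ costs suffice and the same proof covers any sequence of symmetric preconditioners with those bounds. The numerical constants were chosen to keep the proof short and have not been optimized.
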